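\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}

\begin{document}

\title{\LARGE \bf An Elementary Proof of Single-Species Stabilizability for Linearized Multi-Species Wasserstein Gradient Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle
\thispagestyle{empty}

\begin{abstract}
We give a short proof of a theorem of Kalise, Moschen, and Pavliotis on multi-species McKean--Vlasov gradient flows on the torus, linearized at a stationary state and actuated through one species.
Suppose that every eigenfunction of the Wasserstein Hessian with eigenvalue at most $\delta$ has a nonzero component in that species.
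The theorem says that the $m$-tuples of control profiles allowing decay faster than $e^{-\delta t}$ form an open dense set if $m$ is at least the largest multiplicity of these eigenvalues, and an empty set otherwise.
We choose the profiles one at a time, so that each removes one undetected direction from every eigenspace that still has one, and we write down a stabilizing feedback.
The argument needs no determinants or matrix genericity, and it does not assume the Hautus criterion.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Systems of McKean--Vlasov equations model several diffusing populations that attract or repel one another.
When the interactions are reciprocal, the system is a Wasserstein gradient flow, and its linearization at a stationary state is governed by a self-adjoint operator, the Wasserstein Hessian.
Kalise, Moschen, and Pavliotis used this operator to design feedback controls for one density in~\cite{KMPsingle} and for several in~\cite{KMP}.
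The main theorem of the latter work~\cite[Thm.~3.2]{KMP} concerns controls acting on a single species.
Provided that no slow eigenfunction of the Hessian vanishes in that species, it identifies the least number of inputs that stabilize the linearization at a given rate, and shows that generic profiles attain this number.

Results of this kind go back to the eigenvector criterion of Fattorini~\cite{Fattorini} and Hautus~\cite{Hautus} and to Triggiani's splitting into slow and fast modes~\cite{Triggiani}.
The closest earlier work is by Badra and Takahashi~\cite[Thm.~6]{BT}, who obtain the least number of inputs and the genericity of the profiles for a large class of parabolic systems.
A finite-dimensional version with inaccessible states appears in~\cite{ZhangZhou}, and recent parabolic feedback designs in~\cite{BoulardHayat, Priyasad}.
Both~\cite{KMP} and~\cite{BT} fix a basis of each eigenspace, turn the criterion into a rank condition on a matrix, and show that full rank is generic.
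The last step uses a Gram determinant and the identity theorem for polynomials in~\cite{KMP}, and approximation by invertible matrices in~\cite[Sec.~2.1]{BT}.

In this paper, we replace these steps by a dimension count.
A profile removes at most one undetected direction from an eigenspace, and a profile lying outside finitely many hyperplanes removes exactly one wherever any remain.
The first fact gives the lower bound on the number of inputs, and the second gives density.
We also prove the eigenvector criterion, which is quoted without proof in~\cite{KMP}.
For a self-adjoint operator this takes one explicit feedback and one estimate, so no theorem on controllability, pole placement, or Riccati equations enters.

The theorem is not new, and the two devices we use are classical.
Avoiding hyperplanes is the usual way to find a cyclic vector of a matrix with distinct eigenvalues, and our count is an elementary form of the cyclic decomposition used in linear control theory~\cite{Wonham}.
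Inverting a shifted Gramian is Bass's method~\cite{Armstrong}, which was developed for conservative systems in~\cite{Komornik, Urquiza}.
Our contribution is to combine them into a short and complete proof.
Section~\ref{sec:dynamics} fixes the setting, Section~\ref{sec:control} contains the proof, Section~\ref{sec:example} computes the feedback in an example, and Section~\ref{sec:conclusion} comments on the scope.

\paragraph*{Notation}
All spaces are real.
The torus is $\T^d = (\R/\mathbb{Z})^d$, and $\dot H^k$ stands for $H^k(\T^d)$ modulo constants.
The Euclidean norm is $|\cdot|$, and products of Hilbert spaces carry the sum of the inner products.

\section{Linearized Multi-Species Dynamics}
\label{sec:dynamics}

This section constructs the objects that appear in the statement of~\cite[Thm.~3.2]{KMP}.
For $1 \le i,j \le N$, let $\sigma_i > 0$ and $V_i, W_{ij} \in C^2(\T^d)$, with $W_{ji}(x) = W_{ij}(-x)$.
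The probability measures $\mu_1, \ldots, \mu_N$ evolve by
\begin{equation}
    \label{eq:pde}
    \partial_t \mu_i = \sigma_i \Delta \mu_i + \nabla \cdot (\mu_i \nabla U_i[\mu]),
\end{equation}
where $U_i[\mu] \coloneqq V_i + \sum_j W_{ij} \ast \mu_j$.
Let $\bar\mu$ be any stationary distributional solution.

\begin{proposition}
    \label{prop:positive}
    Each $\bar\mu_i$ has a positive $C^2$ density.
\end{proposition}

\begin{proof}
    Put $U \coloneqq U_i[\bar\mu]/\sigma_i \in C^2(\T^d)$.
    Stationarity gives $\bar\mu_i = 1 + \nabla\Gamma \ast (\bar\mu_i \nabla U)$, where $\Gamma$ is the Green function of $-\Delta$.
    Since $\nabla\Gamma \in L^q$ for $1/q = 1 - 1/(2d)$, applying Young's inequality $d$ times yields $\bar\mu_i \in L^2$.
    Then $\Delta\bar\mu_i \in H^{-1}$, so $\bar\mu_i \in H^1$.
    The function $f \coloneqq e^{U}\bar\mu_i \in H^1$ solves $\nabla \cdot (e^{-U}\nabla f) = 0$, and testing with $f$ shows that it is constant.
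\end{proof}

Let $X_i$ be $\dot H^1$ with the inner product $\int \nabla\phi \cdot \nabla\psi \, d\bar\mu_i$, and let $X \coloneqq \prod_i X_i$.
The Wasserstein Hessian is the quadratic form on $[\dot H^2]^N \subset X$ given by
\begin{align*}
    a(\phi) &\coloneqq \sum_{i} \int \left(\sigma_i |\nabla^2\phi_i|^2 + \nabla^2 V_i \nabla\phi_i \cdot \nabla\phi_i\right) d\bar\mu_i \\
    &+ \frac12 \sum_{i,j} \iint \nabla^2 W_{ij}(x-y) D_{ij} \cdot D_{ij} \, d\bar\mu_i(x) d\bar\mu_j(y),
\end{align*}
with $D_{ij} \coloneqq \nabla\phi_i(x) - \nabla\phi_j(y)$.
The terms containing $V_i$ and $W_{ij}$ are bounded in absolute value by a multiple of $\|\phi\|_X^2$.
By Prop.~\ref{prop:positive}, $a(\phi) + c\|\phi\|_X^2$ is therefore equivalent, for large $c$, to the squared norm of $[\dot H^2]^N$, a space that embeds densely and compactly in $X$.
Being densely defined, closed, and bounded below, $a$ is the form of a self-adjoint operator $A$~\cite[Ch.~VI, Sec.~2]{Kato}, denoted $A_{\rm ms}$ in~\cite{KMP}, and the compact embedding makes its resolvent compact.
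Hence $X$ has an orthonormal basis of eigenfunctions of $A$, with eigenvalues tending to $+\infty$.
This is the only property of $A$ that we use.

\section{Feedback Control Through One Species}
\label{sec:control}

Fix a species $r$, and let $P_r : X \to X_r$ select the $r$-th component.
Given profiles $\alpha = (\alpha_1, \ldots, \alpha_m) \in X_r^m$, the control adds $\sum_j u_j(t)\alpha_j$ to the potential $U_r$ in~\eqref{eq:pde}.
The input operator $B_\alpha : \R^m \to X$ and its adjoint are
\[
B_\alpha u = \sum_{j=1}^m u_j P_r^\ast \alpha_j, \qquad
B_\alpha^\ast v = \big(\langle P_r v, \alpha_j \rangle\big)_{j=1}^m.
\]
The linearized system considered in~\cite{KMP} is $\partial_t \xi = -A\xi - B_\alpha u$, that is,
\begin{equation}
    \label{eq:duhamel}
    \xi(t) = e^{-tA}\xi_0 - \int_0^t e^{-(t-s)A} B_\alpha u(s) \, ds.
\end{equation}
Let $\delta > 0$.
The tuple $\alpha$ is \emph{$\delta$-stabilizing} when $(-A + \delta I, -B_\alpha)$ is a stabilizable pair.
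By definition, this means that there are a bounded linear map $F : X \to \R^m$ and constants $C$ and $\gamma > \delta$ such that the solutions of~\eqref{eq:duhamel} with $u = F\xi$ satisfy
\begin{equation}
    \label{eq:decay}
    \|\xi(t)\| \le C e^{-\gamma t}\|\xi_0\|, \qquad t \ge 0, \quad \xi_0 \in X.
\end{equation}
Let $\Lambda$ be the finite set of eigenvalues $\lambda \le \delta$ of $A$.
We write $E_\lambda$ for the eigenspace of $\lambda$, $d_\lambda$ for its dimension, and $m_{r,\delta} \coloneqq \max_{\lambda \in \Lambda} d_\lambda$, with $\max\emptyset = 0$.

\subsection{An explicit feedback}

Let $P_\delta$ be the orthogonal projection onto $X_\delta \coloneqq \bigoplus_{\lambda \in \Lambda} E_\lambda$, and let $\omega$ be the smallest eigenvalue of $A$ greater than $\delta$.
The following is the Fattorini--Hautus criterion in our setting.

\begin{proposition}
    \label{prop:feedback}
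    A tuple $\alpha$ is $\delta$-stabilizing if and only if $B_\alpha^\ast$ is injective on $E_\lambda$ for each $\lambda \in \Lambda$.
    In that case,~\eqref{eq:decay} can be achieved with $\gamma = \omega$.
\end{proposition}

\begin{proof}
    If $\lambda \in \Lambda$ and $B_\alpha^\ast v = 0$ for a nonzero $v \in E_\lambda$, then~\eqref{eq:duhamel} gives $\langle \xi(t), v \rangle = e^{-\lambda t}\langle \xi_0, v \rangle$ for every control.
    As $\lambda \le \delta$,~\eqref{eq:decay} fails for $\xi_0 = v$.

    Conversely, assume injectivity.
    Set $b \coloneqq P_\delta B_\alpha : \R^m \to X_\delta$ and $S \coloneqq (\omega I - A)|_{X_\delta}$, so that $S \ge (\omega - \delta) I$.
    On the finite-dimensional space $X_\delta$, define
    \[
    G \coloneqq \int_0^\infty e^{-tS} b b^\ast e^{-tS} \, dt.
    \]
    Integrating the derivative of the integrand gives $SG + GS = bb^\ast$.
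    For $v = \sum_{\lambda \in \Lambda} v_\lambda$ with $v_\lambda \in E_\lambda$,
    \[
    \langle Gv, v \rangle = \int_0^\infty \Big| \sum_{\lambda \in \Lambda} e^{-(\omega - \lambda)t} B_\alpha^\ast v_\lambda \Big|^2 dt.
    \]
    Distinct exponentials are linearly independent, so this vanishes only if every $B_\alpha^\ast v_\lambda$ does, that is, only if $v = 0$.
    Thus $G$ is invertible, and we take the bounded feedback
    \begin{equation}
        \label{eq:feedback}
        u = b^\ast y, \qquad y \coloneqq G^{-1} P_\delta \xi.
    \end{equation}
    Projecting~\eqref{eq:duhamel} onto $X_\delta$ and differentiating gives
    \[
    G\dot y = (S - \omega I) G y - bb^\ast y = -G(\omega I + S) y.
    \]
    Hence $\|y(t)\| \le e^{-(2\omega - \delta)t}\|G^{-1}\| \|\xi_0\|$, and the same bound holds, up to a constant, for $P_\delta\xi = Gy$ and for $u$.
    On $X_\delta^\perp$ we have $\|e^{-tA}\| \le e^{-\omega t}$, so~\eqref{eq:duhamel} also gives
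    \[
    e^{\omega t}\|(I - P_\delta)\xi(t)\| \le \|\xi_0\| + \|B_\alpha\| \int_0^\infty e^{\omega s}|u(s)| \, ds.
    \]
    Since $2\omega - \delta > \omega$, the right-hand side is at most a constant times $\|\xi_0\|$.
    This proves~\eqref{eq:decay} with $\gamma = \omega$.
\end{proof}

\subsection{Choosing the profiles one at a time}

We can now prove~\cite[Thm.~3.2]{KMP}.

\begin{theorem}
    \label{thm:main}
    Suppose that $P_r$ is injective on $E_\lambda$ for each $\lambda \in \Lambda$.
    Then the set of $\delta$-stabilizing tuples is open and dense in $X_r^m$ when $m \ge m_{r,\delta}$, and empty when $m < m_{r,\delta}$.
\end{theorem}

\begin{proof}
    For $\lambda \in \Lambda$, put $E_\lambda^0 \coloneqq E_\lambda$ and
    \[
    E_\lambda^j \coloneqq \{v \in E_\lambda^{j-1} : \langle P_r v, \alpha_j \rangle = 0\}, \qquad 1 \le j \le m.
    \]
    By Prop.~\ref{prop:feedback}, $\alpha$ is $\delta$-stabilizing exactly when every $E_\lambda^m$ is zero.
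    Each step lowers the dimension by at most one, so this is impossible if $m < m_{r,\delta}$.

    Let $m \ge m_{r,\delta}$, and let $O_1, \ldots, O_m \subset X_r$ be nonempty open sets.
    Having chosen $\alpha_1, \ldots, \alpha_{j-1}$, pick a nonzero $v_\lambda$ in each nonzero $E_\lambda^{j-1}$.
    By hypothesis $P_r v_\lambda \neq 0$, so $(P_r v_\lambda)^\perp$ is a closed hyperplane of $X_r$.
    Deleting a closed hyperplane from a nonempty open set leaves a nonempty open set, so some $\alpha_j \in O_j$ avoids these finitely many hyperplanes.
    Then $v_\lambda \notin E_\lambda^j$, and every nonzero dimension drops by one.
    After $m$ steps all are zero, so $O_1 \times \cdots \times O_m$ contains a $\delta$-stabilizing tuple.
    This proves density.

    Finally, if $\alpha$ is $\delta$-stabilizing, finite dimensionality gives $c > 0$ such that $|B_\alpha^\ast v| \ge c\|v\|$ for all $v \in E_\lambda$ and $\lambda \in \Lambda$.
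    Since $\|B_\beta^\ast - B_\alpha^\ast\| \le \|\beta - \alpha\|$, the map $B_\beta^\ast$ is injective on these spaces whenever $\|\beta - \alpha\| < c$.
    This proves openness.
\end{proof}

\section{Example: Two Kuramoto Communities}
\label{sec:example}

In an orthonormal eigenbasis $(v_k)$ of $X_\delta$ with eigenvalues $\lambda_k$, the entries of $G$ are
\[
G_{k\ell} = \frac{B_\alpha^\ast v_k \cdot B_\alpha^\ast v_\ell}{2\omega - \lambda_k - \lambda_\ell},
\]
so~\eqref{eq:feedback} can sometimes be evaluated by hand.
Consider the Kuramoto model of~\cite[Sec.~IV-A]{KMP} at $\bar\mu = (1,1)$, with $d = 1$, $\sigma_i = 1$, $V_i = 0$, and $W_{ij}(x) = -K_{ij}\cos(2\pi x)$.
We choose $K_{11} = K_{22} = 3$ and $K_{12} = K_{21} = 1$, and actuate species $1$ with
\[
\alpha_1 = \frac{\cos(2\pi x)}{\sqrt2\,\pi}, \qquad \alpha_2 = \frac{\sin(2\pi x)}{\sqrt2\,\pi}.
\]
On the first harmonics, $A$ acts as the matrix $4\pi^2 I - 2\pi^2 (K_{ij})$.
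Its unit eigenfunctions $(\alpha_j, \alpha_j)/\sqrt2$ and $(\alpha_j, -\alpha_j)/\sqrt2$ have eigenvalues $-4\pi^2$ and $0$, respectively.
On the harmonics of order $k \ge 2$, it acts as $4\pi^2k^2 I$.
For $0 < \delta < 16\pi^2$, we thus have $\dim X_\delta = 4$, $m_{1,\delta} = 2$, and $\omega = 16\pi^2$.
The matrix $G$ consists of one block
\[
\frac{1}{8\pi^2}\begin{pmatrix} 1/10 & 1/9 \\ 1/9 & 1/8 \end{pmatrix}
\]
for each $j$, and~\eqref{eq:feedback} becomes
\[
u_j = 72\pi^2 \langle \xi_1 + 9\xi_2, \alpha_j \rangle, \qquad j = 1,2.
\]
This feedback moves the eigenvalues $-4\pi^2$ and $0$ to $36\pi^2$ and $32\pi^2$, and the linearized system decays at rate $16\pi^2$.
No control through species $1$ does better, because the eigenfunction $(0, \cos(4\pi x))$ lies in $\ker(P_1)$.

\section{Conclusion}
\label{sec:conclusion}

We derived the single-species theorem of~\cite{KMP}, under its original hypotheses, from the definition of stabilizability, using one explicit feedback and a dimension count.
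Like the original, Theorem~\ref{thm:main} is a statement about the linearized system.
The passage to the Riccati feedback and to the nonlinear flow in~\cite[Cor.~3.3]{KMP} requires further arguments and assumptions, which we have not revisited.
It uses the theorem only through its statement, so the present proof can be substituted there.

\end{document}
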